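\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Topt}{\overline{T}^{*}(\gamma)}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}

\title{A Short Proof of the Fundamental Limits of Stochastic Shared-Cache Networks with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malik, Serbetci, Parrinello and Elia determined the optimal average delay of coded caching when each of $K$ users is associated, independently and uniformly at random, to one of $\Lambda$ caches. Their theorem assumes uncoded placement, at least $K$ files, and a total cache size equal to an integer number $t$ of libraries. We give a short self-contained proof of it. We line up the caches by load, and count the users that stand ahead of a given set of caches. This one count gives both the converse and the delay of the optimal scheme, and since it is a minimum, it also gives the convexity that joins the two. The coefficients of the converse never have to be computed. A second counting argument determines the optimal delay within a factor of $18$ for every $K$ and every $1\le t<\Lambda$. For a fixed normalized cache size $\gamma=t/\Lambda<1$, this recovers the scaling laws of the same authors, relative to the uniform delay $K(1-\gamma)/(1+\Lambda\gamma)$, without invoking any balls-into-bins theorem.
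\end{abstract}

\begin{IEEEkeywords}
Coded caching, shared caches, uncoded placement, random association, maximum load.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{oded} caching, introduced by Maddah-Ali and Niesen~\cite{MN}, uses content stored near the receivers to make one transmission useful to many of them. In a large network, many receivers have access to the same stored content, either because they use the same helper node, or because files can be split finely enough for only a few distinct cache states. The delay then depends on how evenly the users are spread over the caches, and this spread is usually random.

\subsection{Coded caching with randomly shared caches}
Jin, Cui, Liu and Caire~\cite{JCLC} let each user pick one of $\Lambda$ cache states at random, and computed the average delay of a multi-round delivery scheme. Parrinello, \"Unsal and Elia~\cite{PUE1,PUE2} found the optimal worst-case delay for each profile of cache loads, when the placement is uncoded and unaware of the association. Their converse builds on those of Wan, Tuninetti and Piantanida~\cite{WTP} and of Yu, Maddah-Ali and Avestimehr~\cite{YMA} for dedicated caches.

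Malik, Serbetci, Parrinello and Elia~\cite{MSPE} then identified the exact optimal average delay under random association \cite[Theorem~1]{MSPE}, as well as its scaling laws \cite[Theorem~3]{MSPE}. Each of these two proofs imports its main step. The first takes the index coding converse of Parrinello \emph{et al.}, and the second takes the maximum-load estimates of Raab and Steger~\cite{RS}. Our purpose here is to prove both results briefly and from first principles.

\subsection{Setting \& problem statement}\label{sec:model}
A transmitter holds a library of $N$ files $W^1,\dots,W^N$ of $F$ bits each, and serves $K$ users, $1\le K\le N$, over a noiseless broadcast link. There are $\Lambda$ caches of $MF$ bits each. As in~\cite{MSPE}, we set $\gamma=M/N$ and assume that $t=\Lambda\gamma\in\{1,\dots,\Lambda\}$.

\paragraph*{Placement}
The placement is uncoded and is chosen first. It assigns to each of the $NF$ bit positions $\beta$ of the library the set $S_\beta\subseteq[\Lambda]$ of caches that store this bit. The cache sizes force
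\begin{equation}\label{eq:memory}
\frac{1}{NF}\sum_\beta |S_\beta|\le t .
\end{equation}

\paragraph*{User-to-cache association}
User $k$ gets free access to cache $a_k$, where $\ba=(a_1,\dots,a_K)$ is uniform on $[\Lambda]^K$. The \emph{load} $v_\lambda$ is the number of users of cache $\lambda$. The \emph{profile} $\bL=(l_1,\dots,l_\Lambda)$ lists the loads in non-increasing order, and $\mathcal L$ is the set of possible profiles.

\paragraph*{Delivery}
User $k$ requests $W^{d_k}$, and the vectors $\ba$ and $\bd=(d_1,\dots,d_K)$ become known to all. Under a scheme $\mathcal X$, the transmitter broadcasts $F\cdot T(\ba,\bd,\mathcal X)$ bits, which can be arbitrary functions of the library. Whatever the contents of the library, each user must recover its file from the broadcast and its cache.

\subsection{Metric of interest}
The optimal average delay is
\[
\Topt=\inf_{\mathcal X}\,E_{\ba}\Big[\max_{\bd}T(\ba,\bd,\mathcal X)\Big],
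\]
where the infimum is over all file sizes and all schemes with uncoded placement. For $t<\Lambda$, we measure the cost of randomness by
\[
G(\gamma)=\frac{\Topt}{T_u},\qquad\text{where}\quad
T_u=\frac{K(1-\gamma)}{1+\Lambda\gamma}=\frac{K}{\Lambda}\cdot\frac{\Lambda-t}{t+1}.
\]
When $\Lambda$ divides $K$, $T_u$ is the delay for equal loads, called $T_{min}$ in~\cite{MSPE}. Remark~\ref{rem:tmin} compares the two normalizations for other $K$.

\subsection{Our contribution}
\begin{itemize}
\item In Section~\ref{sec:exact}, we recover the exact optimal delay of \cite[Theorem~1]{MSPE} under the same assumptions. The proof rests on one quantity: the number of users ahead of a set of caches, when the caches are lined up by load.
\item In Section~\ref{sec:bounds}, we bound this delay within a factor of $18$ by one expression, valid for every $K$ and every $1\le t<\Lambda$. The lower bound comes from counting the ways to move a few users into one cache.
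\item In Section~\ref{sec:scaling}, we evaluate this expression to obtain the scaling laws of \cite[Theorem~3]{MSPE} for fixed $\gamma<1$. We normalize by $T_u$, which turns out to be necessary when $K=o(\Lambda)$.
\item In Section~\ref{sec:soa}, we say which ideas are borrowed and which steps of the earlier proofs are removed.
\end{itemize}
We do not revisit the numerical bounds of~\cite{MSPE}, nor its results on load balancing and non-uniform association.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $x^+=\max(x,0)$. Bitwise XOR is $\oplus$, $\log$ has base $2$, and $\ln$ has base $e$. Asymptotic notation refers to $\Lambda\to\infty$, and $\polylog(\Lambda)$ stands for any fixed power of $\log\Lambda$.

\section{Main Results}
The results below concern the setting of Section~\ref{sec:model}. In particular, the placement is uncoded, $N\ge K$, and $t$ is a positive integer.

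\subsection{The exact optimal average delay}\label{sec:exact}
For a profile $\bL$, let $b_1,b_2,\dots$ be the multiplicities of the distinct values, zero included, that occur in $\bL$. Equation~\eqref{eq:main} below is \cite[Theorem~1]{MSPE}.

\begin{theorem}\label{th:exact}
Under uncoded placement and uniformly random association,
\begin{equation}\label{eq:main}
\Topt=\sum_{\lambda=1}^{\Lambda-t}\sum_{\bL\in\mathcal L}
\frac{K!\;t!\;(\Lambda-t)!\;l_\lambda\binom{\Lambda-\lambda}{t}}
{\Lambda^K\prod_{i=1}^{\Lambda}l_i!\;\prod_j b_j!}.
\end{equation}
For $t<\Lambda$, the same delay can be written as
\begin{equation}\label{eq:max}
\Topt=\frac{\Lambda-t}{t+1}\,E\big[\max(v_1,\dots,v_{t+1})\big].
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:exact}.
\end{IEEEproof}

\begin{remark}
Until its last step, the proof only uses that the law of $\ba$ is invariant under relabeling the caches. Hence \eqref{eq:max} holds for every such law. One example is the uniform law on the associations with a given profile, which is the class considered in~\cite{PUE1}.
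\end{remark}

\subsection{Constant-factor bounds on the optimal performance}\label{sec:bounds}
By \eqref{eq:max}, estimating the delay amounts to estimating the largest of $t+1$ fixed loads. One expression does this in all regimes.

\begin{theorem}\label{th:bounds}
Let $1\le t<\Lambda$, and let
\[
\Phi=\min_{j\in\{1,2,\dots\}}\Big\{\,j-1+\frac{K}{\Lambda}\,(t+1)^{1/j}\Big\}.
\]
Under uncoded placement and uniformly random association,
\[
\frac{1}{18}\cdot\frac{\Lambda-t}{t+1}\,\Phi\;\le\;\Topt\;\le\;\frac{\Lambda-t}{t+1}\,\Phi .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:bounds}.
\end{IEEEproof}

\subsection{Scaling laws under random association}\label{sec:scaling}
The scaling laws now follow by choosing $j$.

\begin{theorem}\label{th:scaling}
Under the assumptions of Theorem~\ref{th:bounds}, let $\rho=\Lambda\ln(t+1)/K$. Then $1\le G(\gamma)\le e+\rho$. If moreover $e\le\rho\le t+1$, then
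\begin{equation}\label{eq:G}
\frac{\rho}{36\ln\rho}\le G(\gamma)\le\frac{3\rho}{\ln\rho}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:scaling}.
\end{IEEEproof}

Keeping $\gamma$ constant, as is done in the proof of \cite[Theorem~3]{MSPE}, gives the following.

\begin{corollary}\label{cor:scaling}
For fixed $\gamma\in(0,1)$, as $\Lambda\to\infty$ with $\Lambda\gamma$ an integer,
\[
\Topt=
\begin{cases}
\Theta\left(\dfrac{T_u\,\Lambda\log\Lambda}{K\log\frac{\Lambda\log\Lambda}{K}}\right)
&\text{if }\dfrac{\Lambda}{\polylog(\Lambda)}\le K=o(\Lambda\log\Lambda),\\[3ex]
\Theta(T_u)&\text{if }K=\Omega(\Lambda\log\Lambda).
\end{cases}
\]
In particular, $G(\gamma)=\Theta(\log\Lambda/\log\log\Lambda)$ when $K=\Theta(\Lambda)$.
\end{corollary}
\begin{IEEEproof}
Here $\rho=\Theta(\Lambda\log\Lambda/K)$. In the first case, $\rho\to\infty$ and $\rho=o(t)$, so \eqref{eq:G} applies for large $\Lambda$. In the second case, $1\le G(\gamma)\le e+\rho=O(1)$.
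\end{IEEEproof}

\begin{remark}\label{rem:tmin}
The statement in~\cite{MSPE} has $T_{min}$ in place of $T_u$, where for general $K$,
\[
T_{min}=\sum_{\lambda=1}^{\Lambda-t} l_\lambda\binom{\Lambda-\lambda}{t}\Big/\binom{\Lambda}{t}
\]
is evaluated at the profile with all entries in $\{\lfloor K/\Lambda\rfloor,\lceil K/\Lambda\rceil\}$. The weights in this sum add up to $\frac{\Lambda-t}{t+1}$, and the first weight is $1-\gamma$. Thus $T_u/2\le T_{min}\le 2T_u$ for $K\ge\Lambda$, while $1-\gamma\le T_{min}\le(1-\gamma)/\gamma$ for $K<\Lambda$. For fixed $\gamma$ we also have $T_u=\Theta(K/\Lambda)$. The two statements are therefore equivalent when $K=\Omega(\Lambda)$. When $K=o(\Lambda)$, the rounded $T_{min}$ would overstate the delay by a factor $\Theta(\Lambda/K)$, so the law must be read with $T_u$. This is also the form in which it is derived in \cite[Appendix~C]{MSPE}, before $T_{min}$ is substituted.
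\end{remark}

\subsection{Comparison with the state of the art}\label{sec:soa}
\paragraph*{The exact delay}
Several ingredients of Appendix~\ref{ap:exact} are known. The placement is that of~\cite{MN}. The transmissions are those of~\cite{JCLC,PUE1}, grouped by sets of caches instead of by rounds. Inequality~\eqref{eq:fresh} is an instance of the acyclic bound of index coding~\cite{BBJK}, which was brought to caching in~\cite{WTP} and appears as a virtual-user argument in~\cite{YMA}; we prove it directly. Ordering the caches by load is the idea of~\cite{PUE1}, and averaging over the bits before applying convexity follows~\cite{YMA}.

What we add is the description of the bound through the minimum in \eqref{eq:min}, together with the identity \eqref{eq:identity}. These remove three calculations from the proof in~\cite{MSPE,PUE1,PUE2}.
\begin{itemize}
\item That proof counts how often each subfile occurs among the acyclic subgraphs of all demands and cache permutations, and then simplifies the count \cite[(12)--(18)]{PUE1}. Here the resulting coefficient is an expectation $c_s$, which the converse never evaluates.
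\item It then uses a separate monotonicity proof and a lower convex envelope to optimize over placements. Here the one line \eqref{eq:drop} shows that $c_s$ is both non-increasing and convex.
\item It sums the delay of the scheme over rounds, and transforms this sum until it matches the converse \cite[(27)--(29)]{PUE1}. Here the match and the closed form are two ways of reading the same sum \eqref{eq:identity}.
\end{itemize}

\paragraph*{The scaling laws}
The proof in~\cite{MSPE} compares $\Topt$ with $E[l_1]$, and then uses the four regimes of~\cite{RS}, which are obtained by the first and second moment methods. Its passage from tail probabilities to $E[l_1]$ leaves a remainder $K\cdot o(1)$, for which a rate of decay is needed. Appendix~\ref{ap:bounds} bounds the expectation directly.

The work closest to Appendix~\ref{ap:bounds} is that of Schulte-Geers and Waggoner~\cite{SW}. Their non-asymptotic bounds, which also cover non-uniform bins, already show that the largest of $r$ loads is governed by the ratio $(K/\Lambda)r^{1/j}/j$. We therefore claim no novelty for the order of the maximum load, and our upper bound uses the same collision count as theirs. Their lower bound goes through an inequality for two bins, an induction that merges bins, and a binomial tail estimate. We replace these steps by the double count \eqref{eq:switch}, an instance of the standard switching technique (see for example~\cite{MW}).

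\section{Conclusions}
Under uncoded placement, the cost of storing a bit in a set of caches is measured by the number of users that stand ahead of this set when the caches are lined up by load. Since this number is a minimum, additional copies of a bit bring diminishing returns on average, and it is optimal to store every bit exactly $t$ times. The known XOR scheme pays exactly this cost. For $t<\Lambda$, the resulting delay is a multiple of the expected largest of $t+1$ loads, and two elementary counts give its order of magnitude.

\appendices

\section{Proof of Theorem~\ref{th:exact}}\label{ap:exact}
Line up the caches in order of non-increasing load, breaking ties uniformly at random. A user is \emph{ahead of} a set $S\subseteq[\Lambda]$ if its cache comes strictly before every cache of $S$. Let $y(S)$ be the number of such users, so that $y(\emptyset)=K$. Only the first cache of a set matters, and so
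\begin{equation}\label{eq:min}
y(S\cup S')=\min\big(y(S),y(S')\big).
\end{equation}
Relabeling the caches preserves the joint law of the association and the line. Hence $E[y(S)]$ depends only on $|S|$, and we call it $c_{|S|}$. We will show that $\Topt=c_t$.

\paragraph*{Convexity}
For $0\le s<\Lambda$, applying \eqref{eq:min} to $[s]\cup\{\Lambda\}$ gives
\begin{equation}\label{eq:drop}
c_s-c_{s+1}=E\Big[\big(y([s])-y(\{\Lambda\})\big)^+\Big].
\end{equation}
These differences are nonnegative, and they are non-increasing in $s$ because $y([s])$ is. With $\delta=c_{t-1}-c_t\ge0$, it follows that
\begin{equation}\label{eq:tangent}
c_s\ge c_t+\delta\,(t-s),\qquad 0\le s\le\Lambda .
\end{equation}

\paragraph*{Converse}
Fix a scheme $\mathcal X$, an association, the line, and a vector $\bd$ of distinct requests. Call a bit $\beta$ \emph{fresh} if its file is requested by a user ahead of $S_\beta$, and let $f$ be the number of fresh bits.

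Consider the $2^f$ libraries in which all other bits are zero. Given two of them, take a user $k$ whose requested file differs between the two, with $a_k$ as early in the line as possible. Every bit on which they differ is fresh, and is requested from cache $a_k$ or a later one, so it is not stored in $a_k$. User $k$ thus sees the same cache contents in both cases, yet must decode different files. Hence the $2^f$ libraries have distinct broadcasts, and
\begin{equation}\label{eq:fresh}
F\cdot T(\ba,\bd,\mathcal X)\ge f .
\end{equation}

Now draw $\bd$ uniformly among the vectors of distinct requests, independently of everything else. Given the association and the line, bit $\beta$ is fresh with probability $y(S_\beta)/N$. Therefore
\[
E_{\ba}\Big[\max_{\bd}T(\ba,\bd,\mathcal X)\Big]\ge\frac{E[f]}{F}
=\frac{1}{NF}\sum_\beta c_{|S_\beta|}\ge c_t,
\]
where the last step uses \eqref{eq:tangent} and \eqref{eq:memory}.

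\paragraph*{Achievability}
Take $F$ divisible by $\binom{\Lambda}{t}$. Split each file $W^n$ into equal subfiles $W^n_S$, one for each $t$-set $S\subseteq[\Lambda]$, and store $W^n_S$ in the caches of $S$. Each cache then holds a fraction $t/\Lambda=\gamma$ of the library. For any $\bd$ and each $(t+1)$-set $Q\subseteq[\Lambda]$, send
\[
\bigoplus_{\lambda\in Q}\big(W^{d_k}_{Q\setminus\{\lambda\}}\big)_{k:\,a_k=\lambda},
\]
where the $\lambda$-th term is a string of $v_\lambda$ subfiles, padded with zeros to length $\max_{\lambda'\in Q}v_{\lambda'}$. A cache $\lambda\in Q$ stores all the terms except its own, so its users can recover that one. As $Q$ varies, they obtain all their missing subfiles.

To count what is sent, split each $Q$ into its first cache in the line, which has the largest load in $Q$, and the remaining $t$-set $S$. Grouping the sets $Q$ by $S$ gives the left side below. Grouping them by the position $i$ of their first cache gives the right side:
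\begin{equation}\label{eq:identity}
\sum_{|S|=t}y(S)\;=\sum_{|Q|=t+1}\max_{\lambda\in Q}v_\lambda\;=\;\sum_{i=1}^{\Lambda-t}l_i\binom{\Lambda-i}{t}.
\end{equation}
The delay is this number divided by $\binom{\Lambda}{t}$. By the left side its mean is $c_t$, so the scheme is optimal.

\paragraph*{Closed forms}
Taking the mean of the middle of \eqref{eq:identity} gives \eqref{eq:max}, since all $\binom{\Lambda}{t+1}$ terms have the same law. Taking the mean of the right side gives \eqref{eq:main}, since a profile $\bL$ comes from $\Lambda!/\prod_j b_j!$ load vectors, each of probability $K!/(\Lambda^K\prod_i l_i!)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:bounds}}\label{ap:bounds}
Let $r=t+1$, $\mu=K/\Lambda$, $Z=\max(v_1,\dots,v_r)$ and $m=E[Z]$. By \eqref{eq:max}, we must show that $m\le\Phi\le18m$.

\paragraph*{Upper bound on $m$}
Fix $j\ge1$, and count the ordered $j$-tuples of distinct users that all share one cache in $[r]$. There are at least $((Z-j+1)^+)^j$ of them, and their expected number is at most $rK^j/\Lambda^j=r\mu^j$. Jensen's inequality gives $m-j+1\le\mu r^{1/j}$. Thus $m\le\Phi$.

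\paragraph*{Lower bound on $m$}
Take $j=\lfloor2m\rfloor+1$. Since $j-1\le2m$, it suffices to show that $\mu r^{1/j}\le16m$. If $j>K$, then $\mu r^{1/j}\le K\le j-1\le2m$. So assume that $j\le K$, and let $p=P[Z\ge j]$. Markov's inequality gives $p\le m/j<1/2$.

Choose an association with $Z<j$, a cache $\lambda\in[r]$, and a set $J$ of $j$ users. Reassign all users of $J$ to $\lambda$ (some may be there already). In the new association, $\lambda$ is the only cache in $[r]$ with load at least $j$, and its load is at most $2j-1$. The new association therefore has $Z\ge j$ and determines $\lambda$. It leaves at most $2^{2j-1}$ possibilities for $J$, and at most $\Lambda^j$ for the former caches of the users in $J$. Counting the choices in these two ways, and dividing by $\Lambda^K$, we get
\begin{equation}\label{eq:switch}
(1-p)\,r\binom{K}{j}\le p\,2^{2j-1}\Lambda^j .
\end{equation}
Since $1-p>1/2$ and $\binom Kj\ge(K/j)^j$, this yields $\mu r^{1/j}\le4j\,p^{1/j}$. For $j=1$, the right side is $4p\le4m$. For $j\ge2$, it is at most $8(j-1)\le16m$. \hfill$\blacksquare$

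\section{Proof of Theorem~\ref{th:scaling}}\label{ap:scaling}
In the notation of Appendix~\ref{ap:bounds}, $G(\gamma)=m/\mu$ and $\ln r=\mu\rho$. We have $m\ge E[v_1]=\mu$, and the choice $j=\lceil\ln r\rceil$ gives $m\le\Phi\le\mu\rho+e\mu$. This proves the first claim.

Now let $e\le\rho\le r$, and set $q=\ln r/\ln\rho=\mu\rho/\ln\rho$, so that $q\ge1$ and $r^{1/q}=\rho$. The choice $j=\lceil2q\rceil$ gives
\[
\Phi\le2q+\mu\sqrt\rho\le3q,
\]
because $\ln\rho\le\sqrt\rho$. In the other direction, if $j\le q$ then $\mu r^{1/j}\ge\mu\rho\ge q$, while if $j>q$ then $j\ge2$ and $j-1\ge j/2>q/2$. Hence $\Phi\ge q/2$. Together with $\Phi/18\le m\le\Phi$, this gives $q/36\le m\le3q$, and dividing by $\mu$ proves \eqref{eq:G}. \hfill$\blacksquare$

\end{document}
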